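\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{problem}{\textbf{Problem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{example}{\textbf{Example}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Sgn}{\operatorname{Sgn}}
\newcommand{\rmin}{r_{\min}}

\begin{document}
\title{A Global Separation Principle for Multi-agent Systems Control Based on $k$-hop Distributed Observers}
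\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider feedback laws that use the states of agents up to $k$ hops away, when agents can only communicate, without delay, with their $1$-hop neighbors. Existing closed-loop results for $k$-hop observers assume a priori bounds on the inputs or their derivatives, together with set-Input to State Stability with respect to the estimation errors. We remove both hypotheses. For arbitrary continuous dynamics and feedback laws, disturbances in known compact sets, and a strongly connected graph, we design an observer with one additional scalar per agent. From every initial condition, its estimates become exact within an assigned time and before any finite escape can occur. As a result, the unmodified feedback law attains the team objective with the estimates if and only if it does so with the true states. The graph may switch arbitrarily, provided that it stays strongly connected and that every state can reach the agents that estimate it through such agents. Examples show that observers of linear growth cannot give this result, and that the additional state cannot be omitted.
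\end{abstract}

\section{Introduction}

In a multi-agent system, the task decides which states a controller needs, while the network decides which states it receives \cite{ME}. When the two differ, a natural remedy is to design the controller as if the missing states were known and to replace them with estimates. This raises a separation question: does a controller that works with the true states still work with the estimated ones?

For linear systems, Cao and Yin \cite{CY} establish a distributed separation principle by means of adaptive observers, and Xu, Liu and Shi \cite{XLS} recover the centralized performance by high gain. For nonlinear systems, the state may escape in finite time while the estimates are still wrong. This is a classical obstacle in output feedback \cite{MPD}, where general separation results such as \cite{AK} are semiglobal.

The $k$-hop observers of Gasparri and Marino \cite{GM} and of Zaccherini, Liu and Dimarogonas \cite{ZLD} restrict estimation to a neighborhood of each agent and converge in finite time. The closed-loop result of the latter work \cite[Th.~3]{ZLD} concerns agents with a common globally Lipschitz drift on a connected undirected graph. Besides the success of the full-information controller, it requires a known bound on the derivative of the inputs and set-Input to State Stability (set-ISS) with respect to the estimation errors. The same authors have since developed prescribed performance observers \cite{ZLD2}, extended them to heterogeneous disturbed agents \cite{ZLD3}, and treated directed graphs that switch with a dwell time \cite{ZLD4}. All three works retain set-ISS. The most general ones, \cite{ZLD3,ZLD4}, also assume bounded input terms (or, in \cite{ZLD3}, bounded derivatives of them), and guarantee convergence to a neighborhood of the goal. An input bound is a delicate hypothesis in closed loop, because the inputs depend on the very estimates whose convergence is to be proved.

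In this paper we show that the success of the full-information controller is the only stability hypothesis needed. We allow heterogeneous agents, continuous dynamics and feedback laws of arbitrary growth, and disturbances in known compact sets. The links are delay-free, and the directed, possibly switching graph satisfies the connectivity conditions in Assumptions~\ref{as:root} and~\ref{as:strong}. We prove the following.
\begin{enumerate}
\item The estimates become exact within an assigned time that is independent of the initial conditions (Theorem~\ref{th:obs}). No input observer, model of another agent or Laplacian eigenvalue is used. On a fixed graph, the only network parameter in the design is $k$.
\item No escape occurs before the estimates are exact. The distance traveled until then is at most $(n+2+2E(0))/\kappa$, whatever the dynamics and the initial state. Here $n$ is the number of agents, $E(0)$ the initial estimation error and $\kappa$ a design constant. A variant removes the dependence on $E(0)$ (Theorem~\ref{th:trans}).
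\item The observer-based loop attains the objective from all initial conditions if and only if the full-information loop does (Theorem~\ref{th:sep}).
\end{enumerate}
A new observer is needed for this. We give a set-ISS loop that escapes in finite time under the observer of \cite{ZLD}, for every choice of its gains. In two respects our setting is narrower than that of \cite{ZLD3,ZLD4}. Each agent must know a bound on its own disturbance, which Remark~\ref{rem:dist} shows to be necessary for exactness in an assigned time. Moreover, the set of states estimated by an agent is fixed, whereas in \cite{ZLD4} it may change with the graph.

Several ingredients are known. The sign correction is that of \cite{GM,ZLD} and goes back to sliding mode estimators such as \cite{CRM}. Its analysis through the largest error follows \cite{Cortes,CR}. Dynamic observer gains of Riccati type appear in \cite{Praly}, variable gains for signals with unbounded derivatives in \cite{LL}, and time rescaling against finite escape in \cite{AP}. Our contribution is the law that shares the gain among the agents, with its analysis. The reciprocals of the gains obey an inequality that telescopes along paths. This makes the gains anticipate the speed of distant agents, and it prevents any agent from moving far before all estimates have converged.

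Section~\ref{sec:prelim} sets up the problem. Sections~\ref{sec:state} and~\ref{sec:input} treat state and input estimation, and Section~\ref{sec:loop} treats the closed loop. Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and Problem Setting}\label{sec:prelim}

\textbf{Notation}: We write $\norm{\cdot}$ for the maximum norm, $\norm{x}_\cA$ for the distance from $x$ to a nonempty set $\cA$, and $s_+=\max\{s,0\}$. The set-valued sign $\Sgn$ acts componentwise, with $\Sgn(0)=[-1,1]$. The comparison classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones. A system with input $v$ is set-ISS with respect to $\cA$ if $\norm{x(t)}_\cA\le\beta(\norm{x(0)}_\cA,t)+\gamma(\sup_{s\le t}\norm{v(s)})$ for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ \cite{SW}. Solutions are locally absolutely continuous, and relations between derivatives hold for almost every (a.e.) $t$.

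\subsection{Multi-agent systems}
The agents $i\in\cV=\{1,\dots,n\}$ obey
\begin{equation}\label{eq:agent}
\dot x_i=f_i(x_i,u_i,w_i),\qquad x_i\in\R^{N_i},
\end{equation}
where $f_i$ is continuous and the disturbance $w_i$ is measurable with values in a compact set $\mathbb W_i$. Agent $i$ has a continuous feedback law $q_i$ whose argument is $x^i=(x_j)_{j\in\cS_i}$, where $i\in\cS_i\subseteq\cV$. It knows $f_i$, $q_i$ and $\mathbb W_i$. For $z=(z_j)_{j\in\cS_i}$, let $F_i(z,w)=f_i(z_i,q_i(z),w)$. The \emph{nominal system} is
\begin{equation}\label{eq:nom}
\dot x_i=F_i(x^i,w_i),\qquad i\in\cV.
\end{equation}
The model of \cite{ZLD} is the case $f_i=f(x_i)+Ax_i+u_i$.

A system is \emph{forward complete} if, for all initial conditions and disturbances, every maximal solution is defined on $[0,\infty)$. It \emph{attains} the goal set $\cA$ if, in addition, $\norm{x(t)}_\cA\to0$ along every such solution.

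\subsection{Communication graph}
Let $\cG(t)$ be a directed graph on $\cV$ that depends measurably on $t$. Denote by $\cN_i(t)$ the set of agents from which $i$ receives messages at time $t$. Agent $i$ has direct access to the states with indices in a fixed set $\cD_i\subseteq\cS_i$, where $i\in\cD_i\subseteq\{i\}\cup\cN_i(t)$ for all $t$. It keeps an estimate of each remaining state in $\cS_i$. Its information is the vector $z^i=(z^i_j)_{j\in\cS_i}$, where $z^i_j=x_j$ for $j\in\cD_i$ and $z^i_j$ is the estimate of $x_j$ otherwise. It applies $u_i=q_i(z^i)$, so that
\begin{equation}\label{eq:plant}
\dot x_i=F_i(z^i,w_i).
\end{equation}
Let $\cO_j=\{i:j\in\cS_i\}$, which contains $j$, and define the errors
\[
E_j=\max_{i\in\cO_j}\norm{z^i_j-x_j},\qquad E=\max_{j\in\cV}E_j .
\]
We call a set $P\ni j$ \emph{rooted at $j$} if, at every $t$, each element of $P$ is reached from $j$ by a directed path of $\cG(t)$ with all nodes in $P$.

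\begin{assumption}\label{as:root}
The agents know an integer $K$ such that every $\cO_j$ is a union of sets that are rooted at $j$ and have at most $K$ elements each.
\end{assumption}
\begin{assumption}\label{as:strong}
$\cG(t)$ is strongly connected for every $t$.
\end{assumption}

\begin{example}
Let $\cG$ be fixed and strongly connected, for instance connected and undirected. Let $\cS_i$ consist of the agents from which $i$ is reached in at most $k$ hops. Then $\cO_j$ is a union of shortest paths that start at $j$, so both assumptions hold with $K=k+1$. The choice $\cD_i=\{i\}\cup\cN_i$ gives the information pattern of \cite{ZLD}. With $\cD_i=\{i\}$, no agent forwards a state instantaneously. Under switching, Assumption~\ref{as:root} holds with $K=\max_j|\cO_j|$ whenever each $\cO_j$ is rooted at $j$. No dwell time is involved.
\end{example}

\begin{problem}\label{pr}
Suppose that \eqref{eq:nom} is forward complete. Given $T>0$, design an observer based on $1$-hop messages such that its interconnection with \eqref{eq:plant} is forward complete and every solution satisfies $E(t)=0$ for all $t\ge T$.
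\end{problem}

\section{Distributed $k$-hop State Observer}\label{sec:state}

Each agent first prepares a bound on its own speed that does not vary too quickly. Let
\[
\rho_i(z)=\max\Big\{1+\norm z^2,\ \max_{w\in\mathbb W_i}\norm{F_i(z,w)}\Big\}.
\]
\begin{definition}
A \emph{speed envelope} of agent $i$ is a real-valued function $\sigma_i\ge\rho_i$ such that, for all $z$ and $z'$,
\begin{equation}\label{eq:lip}
|1/\sigma_i(z)-1/\sigma_i(z')|\le\norm{z-z'} .
\end{equation}
\end{definition}
This imposes no growth restriction on $F_i$.
\begin{lemma}\label{lem:env}
Every locally bounded function $\rho\ge1$ has a real-valued majorant $\sigma$ that satisfies \eqref{eq:lip}.
\end{lemma}
\begin{proof}
We use the Pasch--Hausdorff envelope \cite{RW} of $1/\rho$, namely $h(z)=\inf_y\{1/\rho(y)+\norm{y-z}\}$. It is $1$-Lipschitz, and $h\le1/\rho$. Treating $\norm{y-z}\le1$ and $\norm{y-z}>1$ separately gives $h(z)\ge1/\sup_{\norm{y-z}\le1}\rho(y)>0$. Take $\sigma=1/h$.
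\end{proof}
For polynomial growth one can take $\sigma_i(z)=a(1+\norm z)^p$, with $a\ge p\ge2$ large enough. Along a solution, we abbreviate $\sigma_i(z^i(t))$ to $\sigma_i$.

Fix a common constant $\kappa\ge4K$, and let
\begin{equation}\label{eq:const}
c=8K\kappa,\qquad T=\frac{1+4\pi K}{\kappa}.
\end{equation}
Note that $T<4$, and that $T$ can be made as small as desired. Agent $i$ keeps a scalar $r_i$, with $r_i(0)\ge1$, and transmits $z^i$ and $\mu_i=\max\{r_i,\sigma_i\}$. From the messages it receives, it computes
\[
\xi^i_j=\sum_{l\in\cN_i(t)\cap\cO_j}(z^l_j-z^i_j),\qquad
m_i=\max_{l\in\cN_i(t)\cup\{i\}}\mu_l .
\]
The observer is
\begin{align}
\dot z^i_j&\in\kappa\,r_i\Sgn(\xi^i_j),\qquad j\in\cS_i\setminus\cD_i,\label{eq:obs}\\
\dot r_i&=c\,r_i^2(m_i-r_i)-(r_i-1).\label{eq:gain}
\end{align}
The first term in \eqref{eq:gain} raises the gain to the level requested by the agent and its neighbors. The second lets it decrease afterwards. Note that $m_i\ge r_i$ and $m_i\ge\sigma_i\ge\norm{\dot x_i}$.

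We call \eqref{eq:plant}, \eqref{eq:obs}, \eqref{eq:gain} the \emph{closed loop}. Its right-hand side is measurable in $t$ and upper semicontinuous in the state, has nonempty compact convex values, and is bounded on bounded sets of states. Hence solutions exist from every initial condition, and a maximal solution with a bounded interval of definition is unbounded \cite[\S7]{Fil}. Our statements hold for all solutions, including the Filippov solutions obtained with a single-valued sign.

We will use two elementary facts repeatedly.
\begin{lemma}\label{lem:calc}
(a) If $V$ is the maximum of finitely many locally absolutely continuous functions $v_a$, then for a.e.\ $t$ we have $\dot V(t)=\dot v_a(t)$ for every $a$ with $v_a(t)=V(t)$.

(b) Let $V$ be locally absolutely continuous and let $g\ge0$ be locally integrable. If $\dot V\le-g$ a.e.\ on $\{V>0\}$, then $V(t)\le(V(s)-\int_s^tg)_+$ for $s\le t$.
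\end{lemma}
\begin{proof}
In (a), $V$ is locally absolutely continuous, and $V-v_a$ has a minimum at each of its zeros. In (b), part (a) shows that $V_+$ is nonincreasing. Thus $V(t)>0$ implies $V>0$ on $[s,t]$, and we can integrate.
\end{proof}

The next lemma describes the gain dynamics. Let $R=\max_ir_i$ and $\bar\sigma=\max_i\sigma_i$.
\begin{lemma}\label{lem:gain}
Let $r$ solve \eqref{eq:gain} for continuous signals $z^1,\dots,z^n$. Then the following hold.

(a) For all $i$, $1\le r_i(t)\le\max\{R(0),\sup_{s\le t}\bar\sigma(s)\}$. On $[0,\infty)$, also $\limsup_{t\to\infty}R\le\limsup_{t\to\infty}\bar\sigma$.

(b) If $P$ is rooted at $j$, then $H_P=\sum_{p\in P}1/r_p$ satisfies
\begin{equation}\label{eq:tele}
\dot H_P\le-c\Big(m_j-\min_{p\in P}r_p\Big)+\frac{|P|}{4}.
\end{equation}
\end{lemma}
\begin{proof}
(a) Since $\dot r_i>0$ when $r_i<1$, we have $r_i\ge1$. Suppose that $\bar\sigma\le b$ on some interval, where $b\ge1$. When $R>b$, an agent with $r_i=R$ has $m_i=r_i$, so $\dot R=-(R-1)\le-(R-b)$. Hence $e^t(R-b)_+$ is nonincreasing on that interval. This gives both upper bounds.

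(b) By \eqref{eq:gain},
\[
\frac{d}{dt}\frac1{r_p}=-c(m_p-r_p)+\frac{r_p-1}{r_p^2}\le-c(m_p-r_p)+\frac14 .
\]
Fix $t$, and take a simple path $j=p_0,p_1,\dots,p_s$ of $\cG(t)$ in $P$ that ends at a minimizer of $r_p$. Then $m_{p_a}\ge r_{p_{a-1}}$ for $a\ge1$. Since all terms $m_p-r_p$ are nonnegative,
\[
\sum_{p\in P}(m_p-r_p)\ge m_j-r_{p_0}+\sum_{a=1}^s(r_{p_{a-1}}-r_{p_a})=m_j-r_{p_s}.
\]
Summing the first inequality over $P$ gives \eqref{eq:tele}.
\end{proof}

We now show that the gains come to dominate the speed of every agent that they serve. Let $\theta_j(t)=\kappa\int_0^tm_j$, and note that $\theta_j(t)\ge\kappa t$.
\begin{lemma}\label{lem:dom}
Under Assumption~\ref{as:root}, every solution of the closed loop satisfies
\begin{equation}\label{eq:dom}
\sigma_j\le2K\,r_l\qquad\text{for all }l\in\cO_j
\end{equation}
whenever $\theta_j(t)\ge1$. If $r_l(0)\ge\bar\sigma(0)$ for all $l$, then \eqref{eq:dom} holds from $t=0$ on.
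\end{lemma}
\begin{proof}
Given $l\in\cO_j$, choose $P\ni l$ rooted at $j$ with $|P|\le K$, and define
\[
W=H_P-\frac{2K}{\sigma_j}.
\]
If $W\le0$, then $1/r_l\le H_P\le2K/\sigma_j$, which is \eqref{eq:dom}.

A directly available block $x_p$ of $z^j$ moves at speed at most $\sigma_p\le m_j$, because $p\in\{j\}\cup\cN_j(t)$. An estimated block moves at speed at most $\kappa r_j\le\kappa m_j$. By \eqref{eq:lip}, $1/\sigma_j$ is therefore locally absolutely continuous, with $|\frac d{dt}(1/\sigma_j)|\le\kappa m_j$.

If $W>0$, then some $p\in P$ has $1/r_p>2/\sigma_j$, so that $\min_Pr_p<\sigma_j/2\le m_j/2$. From \eqref{eq:tele}, \eqref{eq:const} and $m_j\ge1$ we obtain
\[
\dot W\le-4K\kappa m_j+\frac K4+2K\kappa m_j\le-K\kappa m_j .
\]
Lemma~\ref{lem:calc} gives $W(t)\le(W(0)-K\theta_j(t))_+$. We always have $W(0)<K$, and $W(0)<0$ if all $r_p(0)\ge\bar\sigma(0)$. Both claims follow.
\end{proof}

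\begin{lemma}\label{lem:max}
Under Assumption~\ref{as:root}, for a.e.\ $t$ with $E_j(t)>0$ there is $l\in\cO_j$ such that
\[
\norm{z^l_j-x_j}=E_j,\qquad \dot E_j\le-\kappa r_l+\norm{\dot x_j}.
\]
\end{lemma}
\begin{proof}
The function $E_j$ is the maximum of $\varepsilon(z^i_j-x_j)_a$ over $i\in\cO_j$, the coordinates $a$ and the signs $\varepsilon=\pm1$. At the time considered, fix a pair $(a,\varepsilon)$ for which the maximum is attained. Let $U\subseteq\cO_j$ be the set of agents that attain it with this pair. As $E_j>0$, every agent in $U$ estimates $x_j$, and $j\notin U$.

Since $\cO_j$ is rooted at $j$, some $l\in U$ receives messages from some $p\in\cO_j\setminus U$. All terms in the sum $\varepsilon(\xi^l_j)_a$ are nonpositive, and the term of $p$ is negative. Hence $\varepsilon(\dot z^l_j)_a=-\kappa r_l$, and Lemma~\ref{lem:calc}(a) concludes the proof.
\end{proof}

\begin{theorem}\label{th:obs}
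Suppose that Assumption~\ref{as:root} holds and that $\kappa\ge4K$. Then every solution of the closed loop satisfies, on its interval of definition,
\[
E_j(t)\le E_j(0)+1/\kappa\quad(j\in\cV),\qquad E(t)=0\quad(t\ge T).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:max}, $\dot E_j\le m_j$ on $\{E_j>0\}$, and $\dot E_j=0$ a.e.\ on $\{E_j=0\}$. Thus $E_j\le E_j(0)+1/\kappa$ as long as $\theta_j\le1$. Once $\theta_j\ge1$, Lemmas~\ref{lem:dom} and~\ref{lem:max} give, on $\{E_j>0\}$,
\begin{equation}\label{eq:decay}
\dot E_j\le-(\kappa-2K)\,r_l\le-\frac\kappa2\,r_l .
\end{equation}
This proves the first claim.

Suppose now that $\theta_i\ge1$ for all $i$, as is the case for $t\ge1/\kappa$. The agent $l$ in \eqref{eq:decay} belongs to both $\cO_j$ and $\cO_l$, and it satisfies $E_j\le\norm{z^l}+\norm{z^j}$. Hence
\begin{equation}\label{eq:large}
2Kr_l\ge\max\{\sigma_j,\sigma_l\},\qquad \max\{\rho_j,\rho_l\}\ge1+\frac{E_j^2}4,
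\end{equation}
where $\rho_i$ stands for $\rho_i(z^i)$. By \eqref{eq:decay} and \eqref{eq:large}, the function $V=2\arctan(E_j/2)$ satisfies $\dot V\le-\kappa/(4K)$ on $\{V>0\}$. Since $V<\pi$, it vanishes for all $t\ge1/\kappa+4\pi K/\kappa=T$.
\end{proof}

Theorem~\ref{th:obs} does not say that the solution exists until time $T$. For feedback inputs, this is the subject of Section~\ref{sec:loop}.

\section{Distributed $k$-hop Input Observer}\label{sec:input}

The observer \eqref{eq:obs}--\eqref{eq:gain} needs no input estimates, but it can supply them. The next corollary covers the two classes of exogenous inputs in \cite[Th.~1 and~2]{ZLD}. There, the gains depend on eigenvalues of pinned Laplacians, and the bounds on the convergence time grow with the initial error.

\begin{corollary}
Suppose that Assumption~\ref{as:root} holds and that $\kappa\ge4K$. Let $\dot x_i=f(x_i)+Ax_i+u_i$, with $f$ globally Lipschitz, and let agent $i$ know a constant $b_i$.

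(a) If $\norm{u_i}\le b_i$ for all $i$, then all solutions are defined on $[0,\infty)$ and the state estimates are exact for $t\ge T$.

(b) If each $u_i$ is Lipschitz in time with constant $b_i$, then the same holds for the observer applied to $(x_i,u_i)$, and it reconstructs both states and inputs.
\end{corollary}
\begin{proof}
Take $w_i=u_i$ in (a). In (b), regard $(x_i,u_i)$ as the state and take $w_i=\dot u_i$. In both cases the agent states are bounded on bounded intervals. By Theorem~\ref{th:obs} and Lemma~\ref{lem:gain}(a), so are the estimates and the gains. Hence solutions are global, and Theorem~\ref{th:obs} applies.
\end{proof}

\section{$k$-hop Estimation-Based Feedback Controller}\label{sec:loop}

We now bound the motion of the agents during the estimation transient. The following theorem assumes nothing about the nominal system beyond the continuity required in Section~\ref{sec:prelim}.

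\begin{theorem}\label{th:trans}
Suppose that Assumptions~\ref{as:root} and~\ref{as:strong} hold and that $\kappa\ge4K$. Consider any maximal solution of the closed loop, defined on $[0,t^*)$. There is a time $t_0<t^*$, with $t_0\le T$, such that $E=0$ on $[t_0,t^*)$ and the restriction of $x$ to $[t_0,t^*)$ is a maximal solution of \eqref{eq:nom}. Moreover,
\begin{equation}\label{eq:Delta}
\int_0^{t_0}\norm{\dot x}\,dt\le\Delta:=\frac{n+2+2E(0)}{\kappa}.
\end{equation}
If the envelopes are chosen with $\sigma_i\ge\rho_i^2$, as Lemma~\ref{lem:env} allows, then \eqref{eq:Delta} also holds with
\begin{equation}\label{eq:Delta2}
\Delta=\frac{n+10\sqrt K}{\kappa}.
\end{equation}
\end{theorem}
\begin{proof}
Let $M=\max_i\mu_i$, $\rmin=\min_ir_i$ and $\tau(t)=\int_0^t\rmin$. Then $\norm{\dot x}\le M$ and $\tau(t)\ge t$.

\emph{Step 1: the smallest gain keeps up with the fastest agent.} By Assumption~\ref{as:strong}, $\cV$ is rooted at every node. At each time, apply \eqref{eq:tele} with an agent $j$ for which $\mu_j=M$. This gives $\dot H_\cV\le-c(M-\rmin)+n/4$. Since $0<H_\cV\le n$ and $T<4$, we obtain
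\begin{equation}\label{eq:deficit}
\int_0^t(M-\rmin)\le\frac{2n}{c}\le\frac n\kappa,\qquad t<\min\{T,t^*\}.
\end{equation}

\emph{Step 2: the transient is short in terms of $\tau$.} Define
\begin{align*}
t_1&=\sup\{t<t^*:\tau(t)\le1/\kappa\},\\
t_0&=\inf\{t\in[t_1,t^*):E(t)=0\},
\end{align*}
with $t_0=t^*$ if the last set is empty. Then $t_1\le1/\kappa$, and $t_0\le T$ by Theorem~\ref{th:obs}. On $[t_1,t^*)$ we have $\theta_i\ge\kappa\tau\ge1$ for all $i$. By Lemma~\ref{lem:calc}(a), at a.e.\ time of this interval with $E>0$, relations \eqref{eq:decay} and \eqref{eq:large} hold with $E$ in place of $E_j$, for some $j$ and $l$. In particular,
\begin{equation}\label{eq:Edecay}
\dot E\le-\frac\kappa2\,\rmin\quad\text{on }[t_1,t^*)\cap\{E>0\}.
\end{equation}
Now $E>0$ on $[t_1,t_0)$, and $E\le E(0)+1/\kappa$ throughout. Therefore, for all $t<t_0$,
\[
\tau(t)\le\frac1\kappa+\frac2\kappa\Big(E(0)+\frac1\kappa\Big)\le\frac{2+2E(0)}\kappa .
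\]
Adding \eqref{eq:deficit} bounds $\int_0^{t_0}M$ by $\Delta$, which proves \eqref{eq:Delta}.

\emph{Step 3: no escape.} By \eqref{eq:Delta}, $x$ is bounded on $[0,t_0)$. So are the estimates, by Theorem~\ref{th:obs}, and hence the gains, by Lemma~\ref{lem:gain}(a). As $t_0$ is finite, it follows that $t_0<t^*$. Thus $E(t_0)=0$, and \eqref{eq:Edecay} shows that $E=0$ on $[t_0,t^*)$. On this interval $z^i=x^i$, so $x$ solves \eqref{eq:nom}. If $t^*<\infty$, then $x$ is unbounded, since otherwise the whole solution would be bounded. Hence $x$ is maximal as a solution of \eqref{eq:nom}.

\emph{Step 4: the uniform bound.} Let $\sigma_i\ge\rho_i^2$. Since $M\ge\rmin\ge1$,
\[
\norm{\dot x}\le\sqrt M\le\sqrt{\rmin}+(M-\rmin).
\]
We have $\int_0^{t_1}\sqrt{\rmin}\le\tau(t_1)\le1/\kappa$. On $[t_1,t_0)$, \eqref{eq:large} gives $2Kr_l\ge(1+E^2/4)^2$. Multiplying by $r_l\ge\rmin$ and taking square roots yields $r_l\ge(1+E^2/4)\sqrt{\rmin/(2K)}$. By \eqref{eq:decay},
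\[
\frac d{dt}\,2\arctan\frac E2\le-\frac{\kappa\sqrt{\rmin}}{2\sqrt{2K}} .
\]
Thus $\int_{t_1}^{t_0}\sqrt{\rmin}\le2\pi\sqrt{2K}/\kappa\le9\sqrt K/\kappa$. Together with \eqref{eq:deficit}, this proves \eqref{eq:Delta2}.
\end{proof}

By \eqref{eq:Delta2}, a single choice of $\kappa$ makes the transient as brief, and the displacement as small, as desired for \emph{all} initial states and estimates. The number $n$ is needed only to assign the displacement. We can now state the separation principle.

\begin{theorem}\label{th:sep}
Suppose that Assumptions~\ref{as:root} and~\ref{as:strong} hold and that $\kappa\ge4K$.

(i) The closed loop is forward complete if and only if \eqref{eq:nom} is. In that case, \eqref{eq:obs}--\eqref{eq:gain} solves Problem~\ref{pr} with $T$ as in \eqref{eq:const}.

(ii) The closed loop attains a set $\cA$ if and only if \eqref{eq:nom} does. The same is true if $x(t)$ is required to converge to a point of $\cA$.

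(iii) Suppose that \eqref{eq:nom} is forward complete and that its solutions satisfy $\norm{x(t)}_\cA\le\beta(\norm{x(0)}_\cA,t)+\gamma(\norm w_\infty)$, where $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K\cup\{0\}$. Then, for $t\ge T$, the closed loop satisfies
\[
\norm{x(t)}_\cA\le\beta(\norm{x(0)}_\cA+\Delta,\,t-T)+\gamma(\norm w_\infty).
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{th:trans}, from time $t_0\le T$ on, $x$ is a maximal nominal solution for a shifted disturbance, and $\norm{x(t_0)}_\cA\le\norm{x(0)}_\cA+\Delta$. This proves (iii) and the ``if'' parts of (i) and (ii).

For the converse, it suffices to show that every maximal nominal solution $x$, defined on $[0,t^*)$, is the agent part of a maximal closed-loop solution. Set $z^i=x^i$, and let $r$ solve \eqref{eq:gain} with $r_i(0)=\bar\sigma(0)$. By Lemma~\ref{lem:gain}(a), $r$ exists on $[0,t^*)$. All $\xi^i_j$ vanish, so \eqref{eq:obs} is satisfied as long as
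\begin{equation}\label{eq:lift}
\sigma_j<\kappa r_l\qquad\text{for all }j\in\cV,\ l\in\cO_j .
\end{equation}
This holds at $t=0$. Suppose that it first fails at $t'<t^*$. On $[0,t')$ we have a solution of the closed loop, so Lemma~\ref{lem:dom} gives $\sigma_j\le2Kr_l$ there, and also at $t'$ by continuity. Since $2K<\kappa$, \eqref{eq:lift} holds at $t'$, a contradiction. We thus have a closed-loop solution on $[0,t^*)$. It is maximal, because $x$ is unbounded if $t^*<\infty$.
\end{proof}

Part (ii) gives the conclusion of \cite[Th.~3]{ZLD} from its nominal convergence hypothesis alone, and that hypothesis is also necessary. Lyapunov stability is inherited as well, under a local condition that holds, for example, when $\cA$ is compact and all $F_i$ vanish on it.

\begin{corollary}
In Theorem~\ref{th:sep}(iii), let $\gamma=0$. Suppose that, for some $\delta>0$, $\norm{F_i(z^i,w_i)}\le\kappa/2$ for all $i$ and $w_i\in\mathbb W_i$ whenever $\norm x_\cA\le\delta$ and $E\le\delta$. Let $v=\norm{x(0)}_\cA+E(0)$ and $v'=\max\{v,\beta(v,0)\}$. If $v'<\delta$, then $\norm{x(t)}_\cA\le v'$ and $E(t)\le E(0)$ for all $t\ge0$, whatever the values $r_i(0)\ge1$.
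\end{corollary}
\begin{proof}
While $\norm x_\cA\le\delta$ and $E\le\delta$, we have $\norm{\dot x}\le\kappa/2$, and Lemma~\ref{lem:max} gives $\dot E\le-\kappa/2$ on $\{E>0\}$. Thus $E$ and $\norm x_\cA+E$ are nonincreasing until $E$ vanishes. After that, $E$ stays zero and the nominal bound gives $\norm x_\cA\le\beta(v,0)$. These bounds are smaller than $\delta$, so the region is never left.
\end{proof}

\begin{remark}
Assumption~\ref{as:strong} is used only to control the motion during the transient. Suppose instead that $x$ is bounded on bounded intervals whenever the estimation errors are bounded, as under linear growth of the $F_i$. Then Theorem~\ref{th:obs} and Lemma~\ref{lem:gain}(a) already solve Problem~\ref{pr} under Assumption~\ref{as:root} alone.
\end{remark}

\section{Examples}\label{sec:ex}

The examples are analytical and use single integrators $\dot x_i=u_i$. Consider first the undirected path on the agents $1,2,3,4$, with $k=3$, scalar states, and
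\begin{equation}\label{eq:ex}
\begin{aligned}
q_1&=-x_1+x_1^3(x_4)_+, & q_2&=-x_2,\\
q_4&=-x_4-x_1^4, & q_3&=-x_3 .
\end{aligned}
\end{equation}
We say that an observer has \emph{linear growth} if its state $\zeta$ includes the estimates and satisfies $\norm{\dot\zeta}\le L(1+\norm\zeta+\norm x)$ for some $L$. The combined state and input observer of \cite{ZLD} has linear growth for all gains, since the true inputs enter it only through a sign.

\begin{proposition}\label{pr:escape}
The loop \eqref{eq:ex} is set-ISS with respect to $\cA=\{0\}$, with the estimation errors as input. Nevertheless, under every observer of linear growth, it has a finite escape time for some initial conditions.
\end{proposition}
\begin{proof}
Let the errors in the estimates of $x_1$ and $x_4$ be $e_1$ and $e_4$, with $|e_1|,|e_4|\le\epsilon$. Then
\[
\dot x_1=-x_1+x_1^3(x_4-e_4)_+,\qquad \dot x_4=-x_4-(x_1-e_1)^4 .
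\]
Let $y=(x_4+\epsilon)_+$ and $V=x_1^2/2+4y^2$. We have $(x_4-e_4)_+\le y$ and $x_1^4\le8(x_1-e_1)^4+8\epsilon^4$. Therefore
\[
\dot V\le-x_1^2-8y^2+8y(\epsilon+\epsilon^4)\le-V+4(\epsilon+\epsilon^4)^2,
\]
and so
\[
x_1(t)^2\le e^{-t}\big(x_1(0)^2+16x_4(0)^2\big)+16\epsilon^2+8(\epsilon+\epsilon^4)^2 .
\]
The state $x_4$ is the output of a stable linear filter whose input is bounded by $8(x_1^4+\epsilon^4)$. As $x_2$ and $x_3$ decay exponentially, the loop is set-ISS.

For the second claim, let $\omega=(x_2,x_3,x_4,\zeta)$. Fix $\omega(0)$ so that agent $1$ initially estimates $x_4$ by $2$, and let $x_1(0)=X\ge2$. While $\norm{\omega-\omega(0)}\le1$, we have $\dot x_1\ge x_1^3-x_1\ge x_1^3/2$ and $\norm{\dot\omega}\le Cx_1$, with $C$ independent of $X$. During this time,
\[
\norm{\omega(t)-\omega(0)}\le2C\int_0^t\frac{\dot x_1}{x_1^2}\le\frac{2C}{X}.
\]
For $X>2C$, the restriction on $\omega$ is thus never violated, and $x_1$ escapes no later than $1/X^2$.
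\end{proof}

Hence the bound on the input derivative in \cite[Th.~3]{ZLD} cannot be dropped for the observer of that paper. In contrast, take \eqref{eq:obs}--\eqref{eq:gain} with $K=4$, $\kappa=16$ and $\sigma_i(z)=4(1+\norm z)^4$. By Theorem~\ref{th:sep}, the estimates are exact for $t\ge3.21$ and $x(t)\to0$, from every initial condition.

The same design works if $q_1$ and $q_4$ are replaced with $q_1=-x_1+x_1x_4$ and $q_4=-x_4$. This nominal system attains $\{0\}$ but is not set-ISS, because a constant overestimate of $x_4$ by $2$ makes $x_1$ diverge. It therefore lies outside the closed-loop results of \cite{ZLD,ZLD2,ZLD3,ZLD4}.

Next we show that some state beyond the estimates is needed.

\begin{proposition}
Let $k\ge2$. There are a path graph and a polynomial, globally exponentially stable nominal system with the following property. For no $T$ is Problem~\ref{pr} solved by a $k$-hop observer of the form $\dot z^i_j\in\Gamma^i_j(t,(z^l)_{l\in\cN_i\cup\{i\}})$, with each $\Gamma^i_j$ bounded on bounded sets.
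\end{proposition}
\begin{proof}
Take the undirected path on the agents $0,\dots,2k$, with $x_i\in\R^2$. Let $q_i=-x_i$ for $i\ne k$, and let $q_k=-x_k+(x_{2k})_1Jx_k$, where $J$ is the rotation by $\pi/2$. Whatever the estimates, the Euclidean norm of each $x_i$ decays as $e^{-t}$.

Let $x_k(0)=(1,0)$ and $x_{2k}(0)=(X,0)$, with all other states initially zero. Suppose that the estimates are exact for $t\ge T$. Then $z^0$ and $z^1$ consist of states $x_i$ with $i\le k+1<2k$, so their norms are at most $1$. Hence $\dot x_k=\dot z^0_k$ is bounded on $[T,T+1]$ independently of $X$. But its Euclidean norm there is at least $Xe^{-2t}$, a contradiction for large $X$.
\end{proof}

\begin{remark}\label{rem:dist}
A known disturbance bound is also needed for Problem~\ref{pr}. Consider any observer whose estimates are states, with a vector field that is locally bounded in time, the agent states and the observer states. Let $\dot x_j=w_j$, with $w_j=0$ up to time $T$. Near the state reached at $T$, the estimates move at speed at most some $C$. A constant $w_j$ of norm larger than $C$, applied from $T$ on, separates $x_j$ from its estimates.
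\end{remark}

\section{Conclusion and Future Work}\label{sec:concl}

We have shown that one shared dynamic gain per agent gives a global separation principle for $k$-hop observer-based control. Under Assumptions~\ref{as:root} and~\ref{as:strong}, and with known disturbance sets, any continuous feedback law that attains its goal with the true states also attains it with the estimates. These become exact within an assigned time, and neither input bounds nor set-ISS are required.

The analysis assumes continuous, noiseless and delay-free communication. The gains are large when the states or their velocities are large, and they decrease afterwards as described in Lemma~\ref{lem:gain}(a). We have not quantified the effects of sampling, noise or delay, and these remain to be studied. It would also be useful to know whether Assumption~\ref{as:strong} can be removed without a growth condition.

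\end{document}
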